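# Sample Directions Determine a Linear Mixture of Four or More Sources, but Not of Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric separation algorithms such as median-based clustering see only the directions of their samples. We ask whether directions determine a square mixture of independent symmetric sources with densities and finite variances. With four or more sources they do, and they fix the whole law of the mixture up to one constant factor. With two or three sources they do not. Three sources, at most one of them Gaussian, admit at most four mixing matrices, and this bound is attained. The proof combines finite reflection groups with an extension of the Kac–Bernstein theorem, which characterizes the Gaussian, symmetric beta, variance-gamma and Student laws.**

***Index Terms*—Blind source separation (BSS), geometric independent component analysis (ICA), identifiability, reflection groups.**

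GEOMETRIC algorithms for blind source separation replace each sample of a mixture $\mathbf x=\mathbf A\mathbf s$ by its direction $\boldsymbol\pi(\mathbf x):=\mathbf x/|\mathbf x|$. The median rule of Theis, Puntonet and Lang [1] and its batch version use nothing else. The uniqueness theorems of ICA [2], [3], however, concern the law of $\mathbf x$. In [1], the final choice between two fixed points rests on the kurtosis of the sources, which is supplied from outside. Is such information necessary, or does the law of $\boldsymbol\pi(\mathbf x)$ already determine $\mathbf A$?

We treat the complete case under the source assumptions of [1]. A *source* is a symmetric random variable with a density and finite variance. A *source vector* consists of independent sources. A *mixture* is a vector $\mathbf A\mathbf s\in\mathbb R^n$ with $\mathbf A$ invertible and $\mathbf s$ a source vector. We write $\mathbf x\approx\mathbf y$ if $\boldsymbol\pi(\mathbf x)\overset d=\boldsymbol\pi(\mathbf y)$. An invertible matrix $\mathbf B$ is a *solution* for $\mathbf x$ if $\mathbf B\mathbf t\approx\mathbf x$ for some source vector $\mathbf t$. Solutions are counted up to scaling and permutation of columns.

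Our main result (Theorem 3.4) is that two mixtures in dimension $n\ge4$ satisfy
$$\mathbf x\approx\mathbf y\quad\Longleftrightarrow\quad \mathbf x\overset d=c\,\mathbf y\ \text{ for a constant }c>0 .$$
Section I shows that this fails for $n=2$ and $n=3$. Theorem 3.5 bounds the failure for $n=3$ and classifies it, apart from one case that remains undecided.

The closest earlier results are the following. Kotlarski [4] showed that the ratios of three independent variables determine their laws up to scale, under a condition on their Mellin transforms. This covers a known $\mathbf A$, and Lemma 3.1 is his argument. Letac [5] proved that three or more independent variables with uniformly distributed direction are Gaussian, which settles one particular direction law. Mesters and Zwiernik [6] use sign symmetries of moment tensors to identify $\mathbf A$ from $\tau\mathbf A\mathbf s$ when the gain $\tau$ is independent of $\mathbf s$ and the sources have pairwise different kurtoses. Our theorem allows the gain to depend on $\mathbf s$ in any way, and it allows identically distributed sources, which are the hard case.

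Three standard facts are used.

- *Boundary uniqueness.* A function that is holomorphic in a half-disc, continuous up to the diameter, and zero on a segment of the diameter vanishes identically.
- *Landau's theorem* [8, Ch. II]. Let $X>0$ and $Y\ge0$. If $E(YX^z)$ is finite just to the left of $\omega$ and infinite to the right of it, then it has no analytic continuation to $\omega$.
- *The Darmois–Skitovich theorem* [7]. If the $s_i$ are independent and $\sum a_is_i$ is independent of $\sum b_is_i$, then $s_i$ is Gaussian whenever $a_ib_i\neq0$.

## I. An Ambiguity in Low Dimensions

Let $Y_\gamma$ denote a standard gamma variable of shape $\gamma>0$, with primes marking independent variables. A *variance-gamma* variable is $\eta:=Y_\gamma-Y'_\gamma$. A *symmetric beta* variable $\beta$ has density proportional to $(1-x^2)^{\gamma-1}$ on $(-1,1)$. Put $Z:=2(Y_{2\gamma}Y'_{\gamma+1/2})^{1/2}$, so that
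$$\zeta_\gamma(z):=EZ^z=2^z\,\frac{\Gamma(2\gamma+z/2)\,\Gamma(\gamma+1/2+z/2)}{\Gamma(2\gamma)\,\Gamma(\gamma+1/2)} .$$
The next identity is a probabilistic form of a classical product expansion of Bessel functions [12]. For $\gamma=1$, it reflects the fact that the planar $\ell_1$ ball is a rotated square.

*Lemma 1.1:* For independent variables with the same $\gamma$,
$$(\eta_1+\eta_2,\ \eta_1-\eta_2)\overset d=Z\,(\beta_1,\beta_2).$$

*Proof:* Near zero, the left side has moment generating function
$$[(1-p^2-q^2)^2-4p^2q^2]^{-\gamma}=\sum_l\frac{(\gamma)_l}{l!}(4p^2q^2)^l(1-p^2-q^2)^{-2\gamma-2l}.$$
Let $c=\gamma+1/2$ and $d=j+k$. By Vandermonde's identity, the coefficient of $p^{2j}q^{2k}$ is
$$\sum_l\frac{(2\gamma)_d}{(c)_l\,l!\,(j-l)!\,(k-l)!}=\frac{(2\gamma)_d\,(c)_d}{j!\,k!\,(c)_j(c)_k}.$$
The right side has the same coefficients, because $EZ^{2d}=4^d(2\gamma)_d(c)_d$ and $E\beta^{2j}/(2j)!=1/(4^jj!\,(c)_j)$. ∎

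Thus two mixing matrices that differ by a $45^\circ$ rotation can produce the same circle histogram. A third independent source $w$ can absorb the factor $Z$:
$$(\eta_1+\eta_2,\ \eta_1-\eta_2,\ w)\approx(\beta_1,\ \beta_2,\ w/Z).\tag{1}$$
The right side has independent components. Its variance is finite exactly when $\gamma>1/2$.

## II. Sums and Differences of Identical Sources

We now determine which laws can take part in an identity like Lemma 1.1. Let $s_1,s_2$ be independent copies of a source $s$, and put
$$u:=s_1+s_2,\qquad v:=s_1-s_2,\qquad M(a,b):=E|u|^a|v|^b .$$
The law of $(u,v)$ is invariant under sign changes and under exchange of the coordinates. Let $\alpha:=\sup\{z:E|s|^z<\infty\}\in[2,\infty]$. We say that $s$ *factorizes* if
$$M(a,b)=G(a+b)\,\nu(a)\,\nu(b)\qquad(a,b\ge0,\ a+b<\alpha)\tag{2}$$
for positive functions $G,\nu$ that are continuous on $[0,\alpha)$, analytic on $(0,\alpha)$, and equal to $1$ at $0$. The case $G=1$ means that $u$ and $v$ are independent, and then $s$ is Gaussian by the Kac–Bernstein theorem [7].

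### A. Four Families and a Criterion

TABLE I. Factorizing Sources

| law of $s$ | $\nu(a)$ | $G(z)$ |
|---|---|---|
| Gaussian | $E\lvert s\rvert^a$ | $2^{z/2}$ |
| variance-gamma | $E\lvert\beta\rvert^a$ | $\zeta_\gamma(z)$ |
| symmetric beta | $E\lvert\eta\rvert^a$ | $2^z/\zeta_\gamma(z)$ |
| Student | $\propto\Gamma(\frac{a+1}2)/\Gamma(\frac{\alpha+1-a}2)$ | $\propto2^z\,\Gamma(\alpha-\frac z2)\,\Gamma(\frac{\alpha-z}2)$ |

The first row is clear, and the next two follow from Lemma 1.1. In the last row, $s$ has density proportional to $(1+x^2)^{-p}$ with $p=(\alpha+1)/2$. Put $X=u^2/4$, $Y=v^2/4$, $a'=(a+1)/2$ and $b'=(b+1)/2$. The density of $(u,v)$ is proportional to $[(1+X+Y)^2-4XY]^{-p}$. Expanding in powers of $4XY$ and using Dirichlet's integral gives
$$M(a,b)\propto2^{a+b}\,\Gamma(a')\Gamma(b')\Gamma(2p-a'-b')\ {}_2F_1(a',b';p+\tfrac12;1).$$
Gauss's summation formula yields the entry.

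All four factorizations extend to imaginary $a,b$ by analyticity and continuity. Since $|\Gamma(x+i\theta)|<\Gamma(x)$ for $x>0$ and $\theta\ne0$, the three non-Gaussian families satisfy
$$|G(i\theta)|\neq1\qquad(\theta\neq0).\tag{3}$$

Directions will give information about $M$ at imaginary arguments, so we need the following criterion.

*Lemma 2.1:* Suppose that $M(a+h,b)/M(a,b)$ has the form $p_h(a)\,q_h(a+b)$ for all small imaginary $a,b,h$. Then $s$ factorizes.

*Proof:* Call this quotient $R(a,b)$. Its form gives $R(a+h,b+h)R(a,b+h)=R(a+h,b)R(a,b+2h)$, that is,
$$M(a{+}2h,b{+}h)\,M(a{+}h,b)\,M(a,b{+}2h)=M(a{+}h,b{+}2h)\,M(a,b{+}h)\,M(a{+}2h,b).$$
Boundary uniqueness, applied to each variable in turn, extends this to small positive $a,b,h$. Take logarithms, divide by $h^3$ and let $h\to0$. This gives
$$\partial_a\partial_b(\partial_a-\partial_b)\log M=0,$$
which by analyticity holds on the whole triangle $a,b>0$, $a+b<\alpha$. Integration and the symmetry of $M$ give (2) there. The factors extend to $0$ because $M$ is continuous and positive. ∎

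### B. Heavy Tails

*Lemma 2.2:* If $s$ factorizes and $\alpha<\infty$, then $s$ is a multiple of a Student variable.

*Proof:* We derive a recurrence for $\nu$ and convert it into a differential equation for the density.

*1) The Recurrence:* Let $N_j(z)$ and $M_j(z)$ be the coefficients of $w^{2j}$ in $\nu(z/2+w)\nu(z/2-w)$ and in $M(z/2+w,z/2-w)$. The $N_j$ are analytic on $(0,2\alpha)$, and $M_j=GN_j$ on $(0,\alpha)$. Moreover,
$$(2j)!\,M_j(z)=E\big(|uv|^{z/2}\log^{2j}|u/v|\big),$$
which defines $M_j(z)\in(0,\infty]$ for every $z>0$.

Let $X\ge Y$ be the ordered values of $|s_1|,|s_2|$. The integrand is at most $CX^{z-2j}Y^{2j}$, and it is at least $cX^{z-2j}Y^{2j}$ when $X\ge2Y$. Also $X^{z-2j}Y^{2j}\le X^eY^{z-e}$ for $e=\max(z-2j,z/2)$. Hence $M_j$ is finite and analytic for $0<z<\min(\alpha+2j,2\alpha)$, and infinite for $z>\alpha+2j$. The identity $M_iN_j=M_jN_i$ holds on the common part of these ranges.

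By Landau's theorem, $M_0$ is singular at $\alpha$. The $M_j$ with $j\ge1$ are analytic there, so $N_j(\alpha)=0$ for all $j\ge1$. It follows that $M_0=M_1N_0/N_1$ is unbounded as $z\uparrow\alpha$. Thus $E|s|^\alpha=\infty$, and so $\alpha>2$.

Now $\alpha+2<2\alpha$. The function $M_1$ is singular at $\alpha+2$, while the $M_j$ with $j\geq2$ are analytic there. Hence $N_j(\alpha+2)=0$ for all $j\ge2$.

So $\nu(a)\nu(\alpha-a)$ is constant, and $\nu(a+2)\nu(\alpha-a)$ is an affine function of $(a+1-\alpha/2)^2$. Dividing, we get
$$\nu(a+2)/\nu(a)=P(a):=p\,[a(a-1)-(\alpha-3)a]+\kappa$$
for $0<a<\alpha-2$, with constants $(p,\kappa)\ne(0,0)$.

*2) The Density:* By (2), $P(a)M(a,b+2)=P(b)M(a+2,b)$. This extends to complex $a,b$ with small positive real parts. Mellin inversion and sign symmetry give
$$E\big[\big(v^2P(u\partial_u)-u^2P(v\partial_v)\big)h\big]=0$$
for every smooth $h$ with compact support in $\{uv\ne0\}$. In the coordinates $x=s_1$, $y=s_2$, with $\Delta=x^2-y^2$, the operator is
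$$p\,[\Delta^2\partial_x\partial_y+(\alpha-3)\Delta(y\partial_x-x\partial_y)]-4\kappa xy .$$
Take $h=\varphi(x)\chi(y)/\Delta$, where $\varphi,\chi$ are test functions such that $\Delta\ne0$ on the product of their supports. With $T\varphi:=E\varphi'(s)$ and $S\varphi:=E[s^2\varphi'(s)-(\alpha-1)s\varphi(s)]$, we obtain
$$p\,(S\varphi\,T\chi-T\varphi\,S\chi)=4\big(p(\alpha-1)+\kappa\big)\,E\,\frac{s_1s_2\,\varphi(s_1)\chi(s_2)}{s_1^2-s_2^2}.$$

Choose three functions $\varphi$ and three functions $\chi$ as narrow bumps at six distinct positive points of the support of $s$. The left side gives a $3\times3$ matrix of rank at most two. After normalization, the expectations on the right approach a Cauchy matrix, which is invertible. Therefore $p(\alpha-1)+\kappa=0$. Hence $p\ne0$ and $S\varphi\,T\chi=T\varphi\,S\chi$.

Since $s$ is unbounded, there are $\chi$ with $T\chi\ne0$ and support arbitrarily far out. It follows that $S=-cT$ on all test functions, for one constant $c$. So the density $f$ satisfies
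$$((x^2+c)f)'=-(\alpha-1)xf$$
in the sense of distributions. On each interval free of zeros of $x^2+c$, it is a multiple of $|x^2+c|^{-(\alpha+1)/2}$. If $c\le0$, integrability forces $f=0$ on the two unbounded intervals, which is impossible. Hence $c>0$. ∎

### C. Light Tails

If $\alpha=\infty$, then (2) gives positive sequences $(g_d)$ and $(\nu_d)$ with
$$m_{jk}:=Eu^{2j}v^{2k}=g_{j+k}\,\nu_j\nu_k,\qquad \nu_0=\nu_1=1,\tag{4}$$
after a geometric factor has been moved into $g$. Put $r_d:=\nu_d/\nu_{d-1}$. The Cauchy–Schwarz inequality $m_{jj}^2\le m_{j+1,j-1}m_{j-1,j+1}$ shows that $r_d$ is nondecreasing. Also $r_2=m_{20}/m_{11}>1$.

We will tilt $s$ exponentially and pass to a limit. The idea that such limits are Gaussian or gamma comes from Balkema, Klüppelberg and Resnick [9], but their theorem is not needed. The next lemma does not assume a density.

*Lemma 2.3:* Let $s$ be symmetric with all moments finite, and let $|s|$ be nonconstant. Suppose that (4) holds and $r_d\to\infty$. Then either $s$ is Gaussian and the $\nu_k$ are the even moments of a Gaussian law, or $s$ is a scaled symmetric beta variable and the $\nu_k$ are the even moments of a scaled variance-gamma law.

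*Proof:* The constants $C$ may depend on the law of $s$.

*1) Growth of $r_d$:* We have $m_{2d,0}\le16^d\|s^2\|_{2d}^{2d}$. Jensen's inequality gives $m_{dd}\ge\|s^2-Es^2\|_{2d}^{2d}$. Since $\|s^2-Es^2\|_{2d}\ge\|s^2-Es^2\|_2>0$, the two norms of order $2d$ are comparable uniformly in $d$. Hence $\nu_{2d}/\nu_d^2=m_{2d,0}/m_{dd}\le C^d$.

Together with $\nu_d\le r_d^{\,d}\le\nu_{2d}/\nu_d$, this yields $r_{2d}\le Cr_d$. Therefore
$$1\le r_j/r_d\le C(j/d)^C\qquad(j\ge d\ge1).\tag{5}$$

*2) The Generating Function:* Consider $F(\lambda)=Ee^{\lambda s}$, at first as a formal series. We have $Eu^2e^{\lambda u}=2(FF''+F'^2)$ and $Ev^2e^{\lambda u}=2(FF''-F'^2)$. Since $m_{j+1,0}=r_{j+1}m_{j1}$, the coefficients satisfy
$$(r_{j+1}-1)\,[\lambda^{2j}]FF''=(r_{j+1}+1)\,[\lambda^{2j}]F'^2\qquad(j\ge1).\tag{6}$$
In particular, $Es^2$ and the $r_j$ determine all moments of $s$.

By (6), every Taylor polynomial $p$ of $F'$ satisfies $p'\le C(1+p^2)$ on $[0,\infty)$. So $\arctan F'$ is Lipschitz on $[0,\infty)$, where $F'=\infty$ is allowed. The radius of convergence $\lambda_0$ is therefore positive. If it is finite, then $F'\ge c/(\lambda_0-\lambda)$ near $\lambda_0$. In both cases, $F\to\infty$ as $\lambda\uparrow\lambda_0$. The limits below refer to $\lambda\uparrow\lambda_0$.

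*3) Tilted Moments:* Put $K=\log F$ and $V=K''$. Let $E_\lambda$ be expectation with weight $e^{\lambda u}/F^2$, under which $s_1,s_2$ remain independent and identically distributed. Define a random index $D$ by
$$\Pr(D=d)=\frac{m_{d0}\,\lambda^{2d}}{(2d)!\,F(\lambda)^2}.$$
Then $D\to\infty$ in probability, and $\delta:=ED=\lambda K'\to\infty$. Let $q_d:=2d(2d-1)/r_d$ for $d\ge1$, and $q_d:=0$ otherwise. By (4),
$$E_\lambda v^{2k}=\nu_k\,\lambda^{-2k}\,E(q_Dq_{D-1}\cdots q_{D-k+1}).\tag{7}$$
Since $r_d\to\infty$,
$$\frac{V}{V+2K'^2}=\frac{E_\lambda v^2}{E_\lambda u^2}=\frac{Eq_D}{E[2D(2D-1)]}\longrightarrow0 .$$
Thus $V=o(K'^2)$ and $\operatorname{Var}D=(\delta+\lambda^2V)/2=o(\delta^2)$. So $D/\delta\to1$ in probability.

We also need tail bounds. In the variable $\tau=2\log\lambda$, we have $Ee^{hD}=\exp\int_\tau^{\tau+h}\delta$ and $(1/\delta)'=-\operatorname{Var}D/\delta^2\to0$. For each $\varepsilon\in(0,1/2]$, the function $1/\delta$ is therefore eventually $\varepsilon$-Lipschitz, and it tends to $0$. This gives, eventually,
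$$Ee^{D/\delta}\le e^2,\qquad Ee^{-hD}\le(1+\varepsilon h\delta)^{-1/\varepsilon}\quad(0<h\le h_\varepsilon)$$
for some fixed $h_\varepsilon>0$. Markov's inequality with $h=h_\varepsilon/x$ gives $\Pr(D\le x)\le C_\varepsilon(x/\delta)^{1/\varepsilon}$ for $x\ge1$. Hence every positive and negative moment of $(1+D)/\delta$ stays bounded.

By (5), the products $\prod_{i<k}(q_{D-i}/q_{\lceil\delta\rceil})$ are then uniformly integrable. They exceed a positive constant with probability tending to one. So (7) shows that $E_\lambda v^{2k}$ is comparable to $(q_{\lceil\delta\rceil}/\lambda^2)^k$, and thus $E_\lambda v^{2k}\le C_kV^k$. By Jensen's inequality, the even moments of $v$ dominate the central moments of $s_1$. It follows that near $\lambda_0$
$$|K^{(j)}|\le C_jV^{j/2}\qquad(j\ge2).\tag{8}$$

*4) The Limit:* By (5) and Helly's theorem, there are $x_l\to\infty$ such that $r_{\lceil wx_l\rceil}/r_{\lceil x_l\rceil}$ converges, for every $w>0$, to a positive monotone function $\rho(w)$. After multiplying the $x_l$ by a continuity point, we may assume that $\rho$ is continuous at $1$. Choose $\lambda_l$ with $\delta(\lambda_l)=x_l$, and put
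$$\sigma_l:=V(\lambda_l)^{1/2},\qquad V_l(y):=V(\lambda_l+y/\sigma_l)/\sigma_l^2 .$$

By (8), $V^{-1/2}$ is Lipschitz near $\lambda_0$. So $V_l^{-1/2}\in[1/2,3/2]$ on a fixed interval $[0,y_1]$. The argument $\lambda_l+y/\sigma_l$ cannot reach $\lambda_0$ on this interval, since $K\to\infty$. The Lipschitz bound also shows that $1/(\lambda_l\sigma_l)$ is bounded. By (8), we may pass to a subsequence along which $1/(\lambda_l\sigma_l)\to L$ and $V_l\to V_\infty>0$ together with all derivatives.

Since $K'(\lambda_l+y/\sigma_l)=K'(\lambda_l)+O(\sigma_l)$ and $\sigma_l=o(K'(\lambda_l))$, we have
$$\delta(\lambda_l+y/\sigma_l)/x_l\to1+Ly .$$
For all but countably many $y$, this limit is a continuity point of $\rho$. For such $y$, the products in step 3 tend to $1$ in probability. By (7), the even moments of $v/\sqrt{2V}$ at $\lambda_l+y/\sigma_l$ then tend to the $\nu_k$.

Let $\kappa_{2k}$ be the cumulants formed from the even moments $\nu_k$. The tilted even cumulants of $v$ are $2K^{(2k)}$. By continuity in $y$, we conclude that
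$$V_\infty^{(2k-2)}=2^{k-1}\kappa_{2k}V_\infty^{\,k}\quad\text{on }[0,y_1].\tag{9}$$

If $\kappa_4=0$, then $V_\infty''=0$. So $\kappa_{2k}=0$ for all $k\ge2$, and the $\nu_k$ are Gaussian moments.

If $\kappa_4\ne0$, then $V_\infty$ is nonconstant. Differentiating (9) for $k=2$ twice and comparing with $k=3$ gives $V_\infty'^2=cV_\infty^3$ with $c>0$. Hence $V_\infty=\gamma/(y-y_0)^2$ for some $\gamma>0$, and (9) gives $\kappa_{2k}=(2k-1)!\,(2\gamma)^{1-k}$. These are the cumulants of $\eta/\sqrt{2\gamma}$.

By Table I, a Gaussian variable in the first case, and a symmetric beta variable in the second, satisfies (4) with the same $\nu_k$. By (6), it has the moments of $s$ after scaling. Both laws are determined by their moments. ∎

Combining the two tail regimes gives the following characterization.

*Theorem 2.4:* A source factorizes if and only if, up to scale, it is Gaussian, variance-gamma, symmetric beta or Student.

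*Proof:* By Table I and Lemmas 2.2 and 2.3, only the case $\alpha=\infty$, $r_d\uparrow r_\infty<\infty$ remains. Under the normalized weight $u^{2d}$, the symmetric variable $\sqrt{r_\infty}\,v/u$ has $2k$th moment $r_\infty^k\nu_k\nu_{d-k}/\nu_d$, which tends to $\nu_k$ as $d\to\infty$. So $\nu_k=Et^{2k}$ for some symmetric $t$. This $t$ is bounded because $\nu_k\le r_\infty^k$, and $|t|$ is nonconstant because $\nu_2>1$.

Let $t_1,t_2$ be independent copies of $t$. Then (4) says that $Ep(u,v)=g_dEp(t_1,t_2)$ for every form $p$ of degree $2d$. Taking $p=(u+v)^{2j}(u-v)^{2k}$ gives
$$E(t_1+t_2)^{2j}(t_1-t_2)^{2k}=4^{j+k}g_{j+k}^{-1}\,Es^{2j}\,Es^{2k}.$$
So $t$ satisfies (4), with the standardized moments of $s$ in place of $\nu$. The corresponding ratios $r_d$ equal
$$\frac{E(t_1+t_2)^{2d}}{E(t_1+t_2)^{2d-2}(t_1-t_2)^2}.$$
They tend to infinity, because the weight $(t_1+t_2)^{2d-2}$ concentrates where $t_1$ and $t_2$ are near the same endpoint of their support. By Lemma 2.3 applied to $t$, the moments of $s$ are Gaussian or variance-gamma up to scale. These moments determine the law. ∎

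## III. Matrix Recovery From Directions

### A. Known Blocks

*Lemma 3.1:* Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)$ and $\mathbf y=(\mathbf y_1,\dots,\mathbf y_k)$ each consist of independent mixtures, with matching block sizes. Suppose that $\mathbf x\approx\mathbf y$.

(a) If $k\ge3$, then $\mathbf x\overset d=c\,\mathbf y$ for some $c>0$.

(b) If $k=2$ and $\mathbf x_2\overset d=\mathbf y_2$, then $\mathbf x\overset d=\mathbf y$.

*Proof:* Fix nonzero vectors $\boldsymbol\xi_j$. For small imaginary $z$, put
$$H_j(z):=E|\boldsymbol\xi_j^\top\mathbf x_j|^z\big/E|\boldsymbol\xi_j^\top\mathbf y_j|^z .$$
If $\sum z_j=0$, then $\prod_j|\boldsymbol\xi_j^\top\mathbf x_j|^{z_j}$ depends only on $\boldsymbol\pi(\mathbf x)$. Hence $\prod_jH_j(z_j)=1$.

For $k\ge3$, this implies that all $H_j$ coincide and are multiplicative. As $H_j(-z)=\overline{H_j(z)}$, we get $H_j(z)=c^z$ with $c>0$. The $\boldsymbol\xi_j$ can be varied separately, so $c$ does not depend on them. In case (b), $H_2=1$ gives $H_1=1$, and we put $c=1$.

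By boundary uniqueness, $E|\boldsymbol\xi_j^\top\mathbf x_j|^z=E|c\,\boldsymbol\xi_j^\top\mathbf y_j|^z$ for $0\le\operatorname{Re}z<2$. So these absolute values have the same law. Symmetry and the Cramér–Wold theorem finish the proof. ∎

### B. The Symmetry Group

For a mixture $\mathbf x$, consider the closed group
$$\mathcal G:=\{\mathbf g:\ |\det\mathbf g|=1,\ \mathbf g\mathbf x\approx\mathbf x\}.$$
It is compact, by an argument of Furstenberg [10]. Otherwise, some sequence $\mathbf g_l/\|\mathbf g_l\|$ would tend to a singular matrix $\mathbf h\ne\mathbf 0$. Then $\boldsymbol\pi(\mathbf x)\overset d=\boldsymbol\pi(\mathbf h\mathbf x)$ would lie in a proper subspace, which is impossible. After a linear change of coordinates, we may thus assume $\mathcal G\subset O(n)$.

Call a unit vector $\mathbf r$ a *root* if the reflection $\boldsymbol\sigma_{\mathbf r}:=\mathbf I-2\mathbf r\mathbf r^\top$ lies in $\mathcal G$. If $\mathbf B$ is a solution, then $\mathbf B\mathbf D\mathbf B^{-1}\in\mathcal G$ for every diagonal sign matrix $\mathbf D$. So *the normalized columns of every solution form an orthonormal basis of roots.*

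After a rotation and a rescaling of the sources, we may take $\mathbf A=\mathbf I$ and $\mathbf x=\mathbf s$. In these coordinates, $s_i\overset d=cs_j$ with $i\ne j$ and $c>0$ forces $c=1$. Indeed, the map $(x_i,x_j)\mapsto(cx_j,x_i/c)$ then lies in $\mathcal G\subset O(n)$. In particular, all Gaussian sources have the same variance.

*Lemma 3.2:* Let $n\ge3$. Every root $\mathbf r$ falls under one of the following cases.

(i) It is supported on the Gaussian coordinates.

(ii) It is $\pm\mathbf e_i$ with $s_i$ non-Gaussian, or $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$ with $s_i\overset d=s_j$ non-Gaussian.

(iii) It has no zero entry, $n=3$, and the reflections in $\mathcal G$ generate the symmetry group $B_3$ of a cube.

*Proof:* We distinguish roots by their support.

*1) Roots With a Zero Entry:* Here Lemma 3.1(b) gives $\boldsymbol\sigma_{\mathbf r}\mathbf s\overset d=\mathbf s$. If (i) fails, then $r_i\ne0$ for some non-Gaussian $s_i$. By the Darmois–Skitovich theorem, $\boldsymbol\sigma_{\mathbf r}\mathbf e_i=\pm\mathbf e_j$ for some $j$, and then $s_j\overset d=s_i$. Since $\mathbf e_i-\boldsymbol\sigma_{\mathbf r}\mathbf e_i=2r_i\mathbf r$, case (ii) holds.

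*2) Roots With Full Support:* Suppose that $\mathbf r$ has no zero entry and that some source is non-Gaussian. If two sources were Gaussian, a rotation in their plane would turn $\mathbf r$ into a root with exactly one zero entry. That root would involve both a Gaussian and a non-Gaussian coordinate, contradicting step 1. So at most one source is Gaussian.

The Lie algebra of $\mathcal G$ is invariant under conjugation by sign matrices. If it were nonzero, it would therefore contain some $\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$. Every unit vector in that coordinate plane would be a root, again contradicting step 1. Hence $\mathcal G$ is finite.

Let $W$ be the group generated by the reflections in $\mathcal G$. It is irreducible, because $\mathbf r$ and all $\mathbf e_i$ are roots. By the classification of finite reflection groups [11, Ch. 2], either $W$ is $H_3$ or $H_4$, or any two root lines meet at $90^\circ$, $60^\circ$ or $45^\circ$.

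In $H_4$, fifteen root lines are orthogonal to $\mathbf e_1$, whereas step 1 allows at most nine. The icosahedral group $H_3$ permutes any three orthogonal root lines cyclically. By Lemma 3.1(a), the sources would then be identically distributed. So $(\mathbf e_1-\mathbf e_2)/\sqrt2$ would be a root at $45^\circ$ to $\mathbf e_1$, an angle that does not occur in $H_3$.

Consequently $|r_i|\in\{1/2,1/\sqrt2\}$ for all $i$. Either $n=3$ and an angle of $45^\circ$ occurs, which gives $W=B_3$, or $n=4$ and all $|r_i|=1/2$.

*3) The Four-Dimensional Case:* In the remaining case, all vectors $(\pm1,\pm1,\pm1,\pm1)/2$ are roots. The product of the reflections in $(1,1,1,1)/2$ and $(1,1,-1,-1)/2$ is $\mathbf x\mapsto-(x_2,x_1,x_4,x_3)$. The other double transpositions arise in the same way. By Lemma 3.1(a), the four sources share one law, which is not Gaussian.

Let $u_1,v_1:=s_1\pm s_2$ and $u_2,v_2:=s_3\pm s_4$. The reflection in $(1,-1,-1,-1)/2$ exchanges $v_1$ with $u_2$ and fixes $u_1$ and $v_2$. Hence $M(a,b)M(c,d)$ is symmetric in all four arguments whenever they are imaginary with sum zero.

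Put $d=-a-b-h$, and apply this symmetry to $(a,b,h,d)$, $(h,d,a+b,0)$ and $(b,d,a+h,0)$. For small arguments, we obtain
$$\frac{M(a+h,b)}{M(a,b)}=\frac{M(a+h,0)}{M(a,h)}\cdot\frac{M(a+b,h)}{M(a+b,0)} .$$
By Lemma 2.1 and Theorem 2.4, the source law appears in Table I up to scale. The symmetry also gives $M(a,a)M(-a,-a)=M(a,-a)^2$. So $|G(2a)|=1$ for small imaginary $a$, contradicting (3). ∎

### C. Rotated Pairs and Identifiability

*Lemma 3.3:* Let $(s_1,s_2,w)$ and $(t_1,t_2,w')$ be source vectors with $s_1\overset d=s_2$ non-Gaussian and
$$(s_1+s_2,\ s_1-s_2,\ w)\approx(t_1,t_2,w').$$
Then, up to scale, one of the pairs $(s_1,s_2)$ and $(t_1,t_2)$ has the law of $(\eta_1,\eta_2)$, and the other has the law of $(\beta_1,\beta_2)$ with the same $\gamma$. For small imaginary arguments,
$$M(a,b)=H(a+b)\,E|t_1|^a\,E|t_2|^b,\qquad H(z):=\frac{E|w'|^{-z}}{E|w|^{-z}}=c^z\zeta_\gamma(z)^{\pm1}.\tag{10}$$
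Here $c>0$, and the exponent is $+1$ when $s_1$ is variance-gamma.

*Proof:* The first identity in (10) holds because $|x_1|^a|x_2|^b|x_3|^{-a-b}$ depends only on the direction. As $M$ is symmetric, it gives $E|t_1|^a=E|t_2|^a$.

By Lemma 2.1 and Theorem 2.4, $s_1$ belongs to a non-Gaussian row of Table I. Comparing the two factorizations gives Cauchy's equation for $E|t_i|^a/\nu(a)$. Hence $E|t_i|^a=c_0^a\nu(a)$ with $c_0>0$, and $H$ equals $G$ up to an exponential factor. By boundary uniqueness, the formula for $E|t_i|^a$ holds for $0\le\operatorname{Re}a<2$.

In the Student row, $\nu$ is holomorphic for $\operatorname{Re}a>0$. Landau's theorem would extend the formula to all $a>0$, which is impossible because $\nu(\alpha+1)=0$. The other two rows give the claim. ∎

We can now prove the main result.

*Theorem 3.4:* Let $\mathbf A\mathbf s$ and $\mathbf B\mathbf t$ be mixtures in dimension $n\ge4$. If $\mathbf A\mathbf s\approx\mathbf B\mathbf t$, then $\mathbf A\mathbf s\overset d=c\,\mathbf B\mathbf t$ for some $c>0$. If, moreover, at most one $s_i$ is Gaussian, then $\mathbf B$ equals $\mathbf A$ up to scaling and permutation of columns.

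*Proof:* Normalize as in Section III-B. By Lemma 3.2, the columns of $\mathbf B$ are orthonormal roots of types (i) and (ii). Those of type (i) span the Gaussian coordinates. A rotation of that subspace preserves the law of $\mathbf s$ and turns them into coordinate vectors.

If $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ is a column, then the only other column that can involve $i$ or $j$ is $(\mathbf e_i\mp\mathbf e_j)/\sqrt2$, up to sign, and it must occur. So, after permutations and sign changes, $\mathbf B$ is block diagonal, with blocks equal to $1$ or to a $45^\circ$ rotation. Both $\mathbf s$ and $\mathbf B\mathbf t$ are independent across these blocks. If there are at least three blocks, Lemma 3.1(a) proves the first claim.

Otherwise $n=4$, and we may assume
$$(s_1+s_2,\ s_1-s_2,\ s_3+s_4,\ s_3-s_4)\approx(t_1,t_2,t_3,t_4).$$
Apply Lemma 3.3 to each pair, using one coordinate of the other pair as the third source. This gives (10) with functions $H_i(z)=c_i^z\zeta_{\gamma_i}(z)^{\pm1}$ for $i=1,2$.

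Equality of the direction laws requires $H_1(z)H_2(-z)=1$ for small imaginary $z$, and hence as an identity of meromorphic functions. But $H_1$ has a zero or a pole at $z=-4\gamma_1$, while $H_2(4\gamma_1)$ is finite and nonzero. So this case cannot occur.

The second claim follows from the first by the Darmois–Skitovich theorem. ∎

For $n\ge5$, the proof does not use Section II, and a finite moment of any positive order can replace the variance.

*Theorem 3.5:* Let $n=3$, with at most one Gaussian source.

(a) There are at most four solutions.

(b) If no two sources have the same law up to scale, then the solution is unique.

(c) The number of solutions is two or four if and only if the direction law is that of an invertible linear image of (1) with $\gamma>1/2$.

*Proof:* By Lemma 3.2, the reflections in $\mathcal G$ generate $A_1^3$, $B_2\times A_1$ or $B_3$. These groups have one, two and four orthogonal triples of root lines, respectively. This proves (a).

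In the last two groups, each triple contains two lines that are bisected by a root. By Lemma 3.2(ii), the corresponding sources have the same law. This proves (b).

The triples of $B_3$ are the axes of the cube and its three $45^\circ$ rotations about these axes. The rotated triples have no line in common. They are permuted transitively by $\mathcal G$, so either all of them or none of them are solutions. For all three groups, therefore, the number of solutions is two or four exactly when two solutions differ by a $45^\circ$ rotation about a common column.

No solution has two Gaussian sources, since there are finitely many roots. So Lemma 3.3 applies to such a pair of solutions. Take the variance-gamma side as $(s_1,s_2,w)$. Then (10) and boundary uniqueness show that $w'$ has the law of a multiple of $w/Z$. Its finite variance forces $\gamma>1/2$. The converse follows from (1). ∎

## IV. Examples and Open Cases

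For $\gamma=1$, the variable $\eta$ is Laplacian, $\beta$ is uniform, and $Z$ is a gamma variable of shape $3$. Two Laplacian sources thus give exactly the circle histogram of two uniform sources turned by $45^\circ$. No procedure that reads only this histogram can replace the kurtosis information used in [1].

For three identical Laplacian sources, (1) applies to each of the three pairs. There are then four solutions, so the bound in Theorem 3.5(a) is attained. Adding any fourth source, together with a fourth sensor, removes the ambiguity. More generally, for $n\ge4$ the law of $\tau\mathbf A\mathbf s$ determines that of $\mathbf A\mathbf s$ up to a constant factor, however the gain $\tau>0$ depends on the signal.

We have not decided whether three sources can have exactly three solutions. The proofs also use the sign changes of the sources as linear symmetries of the mixture, so they do not cover asymmetric sources or underdetermined mixtures.
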